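# On the Number of Positive Bayesian Quadrature Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a totally positive kernel on an interval, at least half of the weights of every Bayesian quadrature rule are positive. This article asks how many positive weights an arbitrary kernel can guarantee. First, we show that in dimension two or higher the answer is always a bounded number. For every continuous positive-definite kernel and every measure with non-zero kernel mean, there is an integer $p$ such that the least number of non-negative weights in an $n$-point rule is exactly $\min\{n,p\}$. For the Gaussian kernel $p=1$, which disproves a conjecture of Karvonen, Kanagawa and Särkkä. The proof also shows that the sum of absolute weights is unbounded over designs, however well the kernel is adapted to the measure. Secondly, we classify the Matérn kernels on an interval. All weights are positive if the smoothness is at most $1/2$, and at least half are positive if it is a half-integer. For every other smoothness, all but boundedly many weights can be negative.

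## 1 Introduction

Let $\nu$ be a probability measure on $\Omega\subset\mathbb R^d$. *Bayesian quadrature* [2, 13, 17] estimates $\int f\,d\nu$ by giving $f$ a centred Gaussian process prior with covariance kernel $k$ and conditioning on its values at a *design* $X=\{x_1,\dots,x_n\}$ of distinct points. The posterior mean of the integral is a quadrature rule $\sum_i w_{X,i}f(x_i)$. Nothing in this construction controls the signs of the weights, and negative ones do occur [9].

Karvonen, Kanagawa and Särkkä [12] discuss two guarantees that hold for every design on an interval. The Brownian motion kernel gives only positive weights. A totally positive kernel gives at least $\lceil n/2\rceil$ of them, by an argument going back to [11, 18]. On the basis of experiments with the Gaussian kernel, they conjecture that the second guarantee extends to higher dimensions [12, Section 3.9]. They also note that their theory does not cover Matérn kernels. This suggests a broader question: *How many positive weights can a kernel guarantee, if it may be chosen freely and with knowledge of the measure?*

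One attraction of Bayesian quadrature is that it accepts any design, including points that the user did not choose. It would therefore be useful to have, for a given $\nu$, a multivariate prior that behaves like Brownian motion. Failing that, one might hope for a prior that keeps a fixed proportion of the weights positive, or keeps their absolute sum bounded. We show that no continuous kernel does any of these things.

The existing multivariate guarantees restrict the design or change the rule. Bounds on the weights are available for quasi-uniform points [4, 6, 12], and positive rules can be constructed by selecting points and weights appropriately [7, 16]. The closest negative result that we know is the Mairhuber–Curtis theorem [3, 14], which excludes multivariate Chebyshev systems. It rules out the univariate proof, but says nothing about the weights for a given measure.

Section 2 fixes notation. Section 3 concerns magnitudes: Theorem 1 states that for $d\ge2$ the total negative weight is unbounded over designs, for every kernel and every fixed measure. Section 4 deduces the main result, Theorem 2, which determines the least number of non-negative weights. Section 5 returns to the interval, where Theorem 3 shows that the answer for a Matérn kernel depends on whether its smoothness is a half-integer.

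## 2 Bayesian quadrature

This section collects the standard identities that we need.

### 2.1 Weights and residuals

Throughout, $k$ is continuous and positive-definite, so that the kernel matrix $K_X$ of every design is invertible. Write $k_x=k(\cdot,x)$ and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We assume that $\int\sqrt{k(x,x)}\,d\nu(x)<\infty$ and that the *kernel mean*
$$g=\int k_x\,d\nu(x)\in\mathcal H$$
is not identically zero. If it were, all weights would vanish.

Let $f_X$ be the vector of values of $f$ on $X$. The weights and the *stability constant* are
$$w_X=K_X^{-1}g_X,\qquad \Lambda_X=\|w_X\|_1. \tag{1}$$
The cardinal functions are $u_X(y)=K_X^{-1}(k_y)_X$, and $w_X=\int u_X\,d\nu$. The kernel interpolant $s_Xf$ satisfies $\|s_Xf\|^2=f_X^{\mathsf T}K_X^{-1}f_X$. We call
$$e_X=g-s_Xg=g-\sum_i w_{X,i}k_{x_i},\qquad e_\emptyset=g,$$
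the *residual*. It is the orthogonal projection of $g$ onto the functions vanishing on $X$. The posterior variance of the integral is
$$\|e_X\|^2=\int e_X\,d\nu. \tag{2}$$

### 2.2 Adding points

The posterior covariance $\sigma_X(\cdot,y)=k_y-\sum_iu_{X,i}(y)k_{x_i}$ vanishes on $X$, and $\sigma_X(y,y)>0$ for $y\notin X$. Hence a new point $y$ receives the weight
$$c=\frac{e_X(y)}{\sigma_X(y,y)},\qquad\text{and}\qquad e_{X\cup\{y\}}=e_X-c\,\sigma_X(\cdot,y). \tag{3}$$
The weights on $X$ become $w_X-c\,u_X(y)$. More generally, when a set $Y$ is added, its weights are given by (1) with $k$ and $g$ replaced by $\sigma_X$ and $e_X$.

## 3 Magnitudes of weights in higher dimensions

In this section and the next, $\Omega\subset\mathbb R^d$ is open and connected and $d\ge2$. The present section uses only that $g$ is a non-zero element of $\mathcal H$.

Call a function $f$ *stable on $U$* if $\|K_X^{-1}f_X\|_1$ is bounded over all designs $X\subset U$. We first show that ratios of stable functions cannot fill a disc. We then show that stability of $g$ would pass to enough kernel translates to contradict this.

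### 3.1 Stable functions

The first lemma rests on the classical fact that the planar Radon transform gains half a derivative [15].

**Lemma 1.** *Let $\Psi$ be a bounded Borel map from the closed unit disc to a separable Hilbert space, and let $\varepsilon>0$. There are a unit vector $\theta$, distinct $s,t\in[-\frac12,\frac12]$, and convex combinations $h_s,h_t$ of values of $\Psi$ on the chords $\{\theta\cdot a=s\}$ and $\{\theta\cdot a=t\}$, such that $\|h_s-h_t\|^2<\varepsilon|s-t|$.*

*Proof.* Let $\chi$ be smooth and radial, positive in the open disc and zero outside it. Set
$$R_\theta(t)=\int(\chi\Psi)(t\theta+u\theta^\perp)\,du,\qquad m_\theta(t)=\frac{R_\theta(t)}{\int\chi(t\theta+u\theta^\perp)\,du}.$$
If $F$ is the Fourier transform of $\chi\Psi$, then that of $R_\theta$ is $\omega\mapsto F(\omega\theta)$. By Plancherel's theorem $F$ is square-integrable. In polar coordinates this shows that, for some $\theta$,
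$$\iint\frac{\|R_\theta(s)-R_\theta(t)\|^2}{|s-t|^2}\,ds\,dt=C\int|\omega|\,\|F(\omega\theta)\|^2\,d\omega<\infty.$$
The function $R_\theta$ is bounded, and the denominator of $m_\theta$ is smooth and positive on $[-\frac12,\frac12]$. The corresponding integral for $m_\theta$ over $[-\frac12,\frac12]^2$ is therefore finite.

Since $|s-t|^{-1}$ is not integrable over this square, $\|m_\theta(s)-m_\theta(t)\|^2<\varepsilon|s-t|$ for some $s\ne t$. Each of these two means lies in the closed convex hull of the values of $\Psi$ on its chord, which proves the claim. ∎

**Proposition 1.** *Let $f_0,f_1,f_2$ be continuous and stable on a compact set $U\subset\Omega$, and let $f_0$ have no zeros there. Then the image of $U$ under $\Phi=(f_1/f_0,f_2/f_0)$ has empty interior.*

*Proof.* Suppose that the image contains a disc. Stable functions form a linear space, so after an affine change we may assume that it contains the closed unit disc. For $a$ in this disc, let $y(a)$ be the lexicographically smallest point of $\Phi^{-1}(a)$. This is a Borel map. Apply Lemma 1 to
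$$\Psi(a)=k_{y(a)}/f_0(y(a)),$$
and let $X$ consist of the points $y(a)$ that occur in $h_s$ or $h_t$.

Put $f=\theta_1f_1+\theta_2f_2-tf_0$. On $X$, the ratio $f/f_0$ equals $s-t$ or $0$, according to the chord. By stability,
$$\|s_Xf\|^2\le\|f_X\|_\infty\|K_X^{-1}f_X\|_1\le C|s-t|,$$
where $C$ does not depend on $\varepsilon,\theta,s,t$ or $X$. The reproducing property gives $\langle s_Xf,h_s-h_t\rangle=s-t$. Thus $|s-t|^2\le C\varepsilon|s-t|^2$, which is false for small $\varepsilon$. ∎

### 3.2 From the kernel mean to kernel translates

**Lemma 2.** *Suppose that $g$ is stable and has no zeros on a compact set $S\subset\Omega$. Let $y,z\in S$ be distinct, and put $\Phi=(k_y/g,k_z/g)$. Let $x\in S$ be such that $\Phi(x)=(a_1,a_2)$ lies on none of the three lines*
$$a_1g(z)=a_2g(y),\qquad a_2g(y)=k(y,z),\qquad a_1g(z)=k(y,z). \tag{4}$$
*Then $k_y$ and $k_z$ are stable on a compact neighbourhood of $x$ in $S$.*

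*Proof.* The last two conditions exclude $x=y$ and $x=z$. For $Z\subset\{y,z\}$ and a design $X$ avoiding $y$ and $z$, let $v(Z,X)\in\mathbb R^2$ list the weights of $y$ and $z$ in the design $X\cup Z$. An absent point is given weight zero.

We first show that the vectors $v(Z,\{x\})$ span $\mathbb R^2$. Write $e=e_{\{x\}}=g-g(x)k_x/k(x,x)$. If $e(y)$ and $e(z)$ are both non-zero, then by (3) the sets $Z=\{y\}$ and $Z=\{z\}$ suffice. They cannot both vanish, as $\Phi(x)$ would then lie on the first line. By symmetry, it remains to consider $e(y)=0\ne e(z)$. In this case $k(x,y)/k(x,x)=g(y)/g(x)$, so
$$\sigma_{\{x\}}(y,z)=k(y,z)-a_2g(y)\ne0.$$
Now (3) gives $e_{\{x,z\}}(y)\ne0$, and the sets $Z=\{z\}$ and $Z=\{y,z\}$ suffice.

Next, let $M$ bound the stability constants of designs in $S$. Let $U$ be a compact neighbourhood of $x$ in $S$ avoiding $y,z$, and set $\eta=\sup_{x'\in U}\|k_{x'}-k_x\|$. For non-empty $X\subset U$, let $w'$ be the weights on $X$ in the design $X\cup Z$. Write $m=\sum_iw_i'$ and $v=v(Z,X)$. Then
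$$\Big\|\sum_iw'_ik_{x_i}-mk_x\Big\|\le M\eta,\qquad |e_{X\cup Z}(x)|\le\|g\|\eta.$$
It follows that $g-mk_x-v_1k_y-v_2k_z$ is $O(\eta)$ on $\{x\}\cup Z$. The kernel matrix of this fixed set is invertible, so
$$v(Z,X)=v(Z,\{x\})+O(\eta)$$
uniformly in $X$. If $U$ is small, two of the vectors $v(Z,X)$ therefore form a matrix whose inverse is bounded uniformly in $X$.

Finally, the equations for the weights of $X\cup Z$, restricted to $X$, read
$$v_1u_X(y)+v_2u_X(z)=w_X-w'.$$
The right-hand side has $\ell^1$ norm at most $2M$. Solving two of these relations bounds $\|u_X(y)\|_1$ and $\|u_X(z)\|_1$, as required. ∎

### 3.3 Unboundedness of the weights

We use one topological fact: a compact totally disconnected set cannot disconnect a closed square [8, Chapters II and IV]. It yields the following variant of Nöbeling's projection theorem.

**Lemma 3.** *If continuous functions $\phi_1,\phi_2,\dots$ separate the points of a closed square $S$, then $(\phi_i,\phi_j)(S)$ has non-empty interior for some $i\ne j$.*

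*Proof.* Suppose not, and assume that $\phi_1$ is non-constant. For each $j$ and each non-degenerate interval $I$ with rational endpoints, the set of $t$ such that $\{t\}\times I\subset(\phi_1,\phi_j)(S)$ is closed and nowhere dense. By Baire's theorem, some $t$ strictly between $\min\phi_1$ and $\max\phi_1$ avoids all these sets. Every $\phi_j$ is then constant on each component of $\{\phi_1=t\}$. This level set is therefore totally disconnected, yet it disconnects $S$. ∎

**Theorem 1.** *Let $d\ge2$. The sum of the absolute values of the negative weights, and hence $\Lambda_X$, is unbounded over designs $X\subset\Omega$. The designs can be taken in any open set on which $g$ is not identically zero.*

*Proof.* In that open set choose a closed two-dimensional square $S$ so small that $g$ has no zeros on $S$ and $0<c\le k\le C$ on $S\times S$. Suppose that $g$ is stable on $S$.

As $z$ ranges over a countable dense subset of $S$, the functions $k_z/g$ separate the points of $S$, because two-point kernel matrices are invertible. By Lemma 3 there are $y\ne z$ such that the image of $S$ under $\Phi=(k_y/g,k_z/g)$ contains a closed disc $D$. Shrink $D$ so that it misses the lines (4).

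By Lemma 2 and compactness, $S\cap\Phi^{-1}(D)$ is covered by finitely many compact sets on which $g,k_y,k_z$ are stable. By Proposition 1 their images are closed and nowhere dense, so they cannot cover $D$. This contradiction shows that $\Lambda_X$ is unbounded over $X\subset S$.

Write $\Lambda_X=W_++W_-$, separating the positive and negative weights. Any one equation of $K_Xw_X=g_X$ gives $cW_+-CW_-\le\max_S|g|$. Hence $W_-$ is unbounded. ∎

**Remark 1.** Continuity cannot be omitted. For $k(x,y)=1+\mathbf 1_{\{x=y\}}$ and non-atomic $\nu$, every weight of every $n$-point design equals $1/(n+1)$.

## 4 Positivity in higher dimensions

Let $N_n$ be the least number of non-negative weights in an $n$-point design. We shall express it through
$$p=p(k,\nu)=\inf\{|P|: P\subset\Omega\text{ is finite and }e_P\text{ takes a negative value}\}.$$
By (3), $p+1$ is the size of the smallest design that has a negative weight.

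### 4.1 General result on signs

**Lemma 4.** *A design with a negative weight has at least $p$ positive weights.*

*Proof.* Let $P\subset X$ consist of the points with positive weight. Since kernel translates are linearly independent, $e_P\ne e_X$. By orthogonality,
$$0<\|e_P-e_X\|^2=\langle g-e_X,e_P\rangle=\sum_{x_i\notin P}w_{X,i}\,e_P(x_i).$$
The weights in the last sum are non-positive, so $e_P$ takes a negative value. ∎

**Lemma 5.** *Let $d\ge2$ and suppose that $e_P$ takes a negative value. Then any number of points can be added to $P$ so that, in the resulting design, their weights are non-zero and have any prescribed signs.*

*Proof.* By (2), $e_P$ also takes a positive value. Suppose inductively that $X\supset P$ has been constructed and that $e_X$ takes both signs. Because $d\ge2$, the set $\Omega\setminus X$ is connected. Its non-empty proper open subset $\{e_X<0\}$ therefore has a boundary point $y_0\in\Omega\setminus X$. At this point $e_X(y_0)=0$ and $\sigma_X(y_0,y_0)>0$.

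Let $y\to y_0$ within $\{e_X<0\}$. The weight $c$ in (3) is negative and tends to zero. For $y$ close enough to $y_0$, all non-zero weights on $X$ keep their signs and $e_{X\cup\{y\}}$ still takes both signs. A positive weight is added in the same way, using $\{e_X>0\}$. ∎

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be open and connected, with $d\ge2$. For every kernel and measure as in Section 2.1, the number $p$ is finite and*
$$N_n=\min\{n,p\}\qquad\text{for all }n\ge1.$$

*Proof.* Theorem 1 provides a design with a negative weight, so $p<\infty$. Lemma 4 gives $N_n\ge\min\{n,p\}$. The reverse inequality is trivial for $n\le p$. For $n>p$, take a set $P$ attaining $p$ and use Lemma 5 to add $n-p$ points with negative weights. ∎

### 4.2 The value of $p$

For the usual differentiable kernels, the guarantee consists of a single weight.

**Corollary 1.** *Let $k(x,y)=\varphi(|x-y|)$, where $\varphi$ tends to zero at infinity and has a bounded continuous derivative with $\varphi'(0)=0$ and $\varphi'<0$ on $(0,\infty)$. Then $p=1$ for every $\nu$. For every $n$, a non-empty open set of $n$-point designs has one positive and $n-1$ negative weights.*

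*Proof.* The function $g$ is positive and continuously differentiable on $\mathbb R^d$, and tends to zero at infinity. If $\Omega$ is unbounded, $g$ is thus non-constant on $\Omega$. If $\Omega$ is bounded, let $x\in\overline\Omega$ maximise the first coordinate $x^{(1)}$. Then
$$\partial_1g(x)=\int\varphi'(|x-y|)\frac{x^{(1)}-y^{(1)}}{|x-y|}\,d\nu(y)<0.$$
In either case $\nabla g(x)\ne0$ at some $x\in\Omega$. The residual $e_{\{x\}}$ vanishes at $x$ and has gradient $\nabla g(x)$ there, so it takes a negative value. As $g>0$, we get $p=1$. The last claim follows from Lemmas 4 and 5 and the continuity of the weights in the points. ∎

The corollary covers the Gaussian kernel and all Matérn kernels of smoothness greater than $1/2$. For every $n\ge3$ it contradicts the conjecture in [12, Section 3.9]. Independent points from a distribution of full support fall in the exceptional open set with positive probability.

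**Example 1.** For $k(x,y)=\exp(-|x-y|^2/2)$ and the standard Gaussian measure, $g(y)=2^{-d/2}\exp(-|y|^2/4)$. If $x\ne0$, the residual $e_{\{x\}}$ vanishes exactly on the sphere $|y-2x|=|x|$ and is negative inside it. Any number of further points on this sphere receive weight zero. Lemma 5 places its points close to this sphere. When $d=1$, the sphere contains only one point other than $x$.

Although $p$ is always finite, it has no bound independent of the kernel.

**Proposition 2.** *Let $\nu$ be uniform on $(0,1)^d$, $d\ge2$, and let $k(x,y)=\exp(-|x-y|^\alpha)$. Then $p\to\infty$ as $\alpha\downarrow0$.*

*Proof.* For $\alpha\le1$ we have $g\ge c>0$ and $|\nabla g|\le C\alpha$, with constants depending only on $d$. Since $k\le1$, also $\Lambda_X\ge c$.

Suppose that, for a fixed $n$ and a sequence $\alpha\to0$, there are $n$-point designs with a negative weight. Along a subsequence, $w_X/\Lambda_X$ converges to a vector $\omega$ with $\|\omega\|_1=1$. Classify the indices according to whether $\omega_l$ is positive, zero or negative. At least two classes occur, since $k,g>0$ forces each design to have a positive weight as well.

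Choose a closest pair $x_i,x_j$ belonging to different classes, and let $t$ be their distance. Along a further subsequence the indices are fixed, with $\omega_i\ge0\ge\omega_j$ and $\omega_i>\omega_j$. Consider
$$\frac{g(x_i)-g(x_j)}{\Lambda_Xt^\alpha}=\sum_l\frac{w_{X,l}}{\Lambda_X}\,\frac{k(x_i,x_l)-k(x_j,x_l)}{t^\alpha}.$$
The left-hand side tends to zero. By the mean value theorem, the points at distance at least $t$ from both $x_i$ and $x_j$ contribute at most $\alpha$ in absolute value.

If $|x_l-x_i|<t$, then $l$ is in the class of $i$, so $t\le|x_l-x_j|\le2t$. The second factor then lies in $[0,2]$, and the term has a non-negative lower limit. The same conclusion holds if $|x_l-x_j|<t$. Finally, the terms $l=i,j$ sum to
$$\frac{w_{X,i}-w_{X,j}}{\Lambda_X}\,\frac{1-\exp(-t^\alpha)}{t^\alpha},$$
whose lower limit is positive. This is a contradiction. ∎

### 4.3 Nested designs

Both failures can occur along a sequence of rules whose posterior variance tends to zero.

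**Corollary 2.** *Suppose that $g$ is not a finite linear combination of kernel translates. There is a sequence of distinct points such that, for $X_n=\{x_1,\dots,x_n\}$,*
$$\|e_{X_n}\|\to0,\qquad \liminf_{n\to\infty}\frac{\#\{i:w_{X_n,i}\ge0\}}n=0,\qquad\limsup_{n\to\infty}\Lambda_{X_n}=\infty.$$
*The estimates are unbounded for some bounded continuous integrand.*

*Proof.* For any design $X$, the residual $e_X$ is a non-zero element of the space of the kernel $\sigma_X$ on $\Omega\setminus X$. By Theorem 1 and Section 2.2, $X$ has an extension whose new points carry arbitrarily large negative weight. Omitting one new point of negative weight gives, by (3), an extension whose residual takes a negative value. Lemma 5 then makes the proportion of non-negative weights arbitrarily small.

Alternate these two kinds of extension with the insertion of points from a countable dense set. Density gives $\|e_{X_n}\|\to0$. The last claim is the uniform boundedness principle. ∎

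## 5 Matérn kernels on an interval

Lemma 5 fails on an interval, where a residual may change sign only at design points. This section shows that its conclusion on negative weights nevertheless has an analogue for most Matérn kernels.

**Theorem 3.** *Let $\nu$ have a continuous positive density on $\Omega=[a,b]$, and let $k$ be a Matérn kernel of smoothness $\rho>0$ and any length-scale.*

1. *If $\rho\le\frac12$, all weights of every design are positive.*
2. *If $\rho\in\{\frac32,\frac52,\dots\}$, every $n$-point design has at least $\lceil n/2\rceil$ positive weights.*
3. *For every other $\rho$, there are an integer $n_0$ and arbitrarily large designs in which all but at most $n_0$ weights are negative.*

The first two parts follow from classical principles: the contraction property of Dirichlet forms [5] and Schoenberg's variation-diminishing property [10]. Most of the section is devoted to the third.

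*Notation.* Put $r=\rho+\frac12$. After rescaling the variable and the kernel, we may regard $k$ as the reproducing kernel of $\mathcal H=H^r(\mathbb R)$, with
$$\|f\|^2=\frac1{2\pi}\int(1+\xi^2)^r|\hat f(\xi)|^2\,d\xi .$$
Then $\|f\|_\infty\le C\|f\|$. The operator $A=(1-d^2/dx^2)^r$ satisfies $Ak_x=\delta_x$ and $Ag=\nu$. Away from the origin its convolution kernel is smooth and bounded by $C|x|^{-1-2r}$. Consequently $Af$ is smooth off the support of $f\in\mathcal H$, and
$$|Af(x)|\le C\operatorname{dist}(x,\operatorname{supp}f)^{-2r}\|f\|_\infty. \tag{5}$$

### 5.1 Rough and half-integer kernels

*Proof of Theorem 3, part 1.* If $r=1$, then $\|f\|^2=\int(f^2+f'^2)$. If $r<1$, the identity
$$(1+\xi^2)^r=1+c_r\int_0^\infty e^{-s}(1-e^{-s\xi^2})s^{-1-r}\,ds,\qquad c_r>0,$$
gives $\|f\|^2=\int f^2+\iint j(x-y)|f(x)-f(y)|^2\,dx\,dy$ with $j\ge0$. In both cases, replacing $f$ by $|f|$ does not increase the norm. The cardinal function $u_{X,i}$ is the unique minimum-norm interpolant of non-negative data, so it is non-negative. Its integral $w_{X,i}$ is therefore positive. ∎

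*Proof of Theorem 3, part 2.* Say that a finite signed measure $\tau$ has *type $q$* if it is non-positive on each of at most $q$ intervals, possibly single points, and non-negative elsewhere. Let $G(x)=e^{-|x|}/2$ and $u=G*\tau$, so that $u''=u-\tau$ and $u$ vanishes at infinity.

Each component of $\{u<0\}$ meets one of the intervals. Otherwise $u$ would be concave and negative on it, with limit zero at both ends. Each interval meets at most one component, because there $u''\ge u$, and the maximum principle makes $u$ negative between any two points at which it is negative. Thus $\{u<0\}$ has at most $q$ components, and $u\,dx$ again has type $q$. As $r$ is an integer, $k(x,y)=G^{*r}(x-y)$, and the argument can be repeated $r$ times.

Let $x_1<\dots<x_n$ have $q$ positive weights. By linear independence, there is a continuous $\psi$ on $[a,b]$ with $\int k_{x_i}\psi=(-1)^i$. For small $\varepsilon>0$, the measure
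$$\tau=\nu+\varepsilon\psi\,dx-\sum_iw_{X,i}\delta_{x_i}$$
has type $q$. But $(G^{*r}*\tau)(x_i)=\varepsilon(-1)^i$, so the set where this function is negative has at least $\lceil n/2\rceil$ components. ∎

### 5.2 A negative weight density

From now on $r>1$ is not an integer. For a closed set $F\subset[a,b]$, let $e_F$ be the projection of $g$ onto the functions vanishing on $F$. The distribution
$$\mu_F=A(g-e_F)=\nu-Ae_F$$
plays the role of the weights when the integrand is observed on all of $F$. In the interior of $F$ it is a continuous function.

**Lemma 6.** *There is a closed set $F\subset[a,b]$ such that $\mu_F$ is negative at an interior point of $F$.*

*Proof.* We use the Wiener–Hopf factorisation $A=L^*L$, where $L=(1+d/dx)^r$ maps $\mathcal H$ isometrically onto $L^2$. For $x>0$ put
$$\gamma(x)=\frac{x^{r-1}e^{-x}}{\Gamma(r)},\qquad\lambda(x)=\frac{x^{-r-1}e^{-x}}{\Gamma(-r)},$$
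and let $\gamma=0$ elsewhere. Then $L^{-1}$ is convolution with $\gamma$, while $L$ is convolution with a distribution supported in $[0,\infty)$ that equals $\lambda$ on $(0,\infty)$. In particular $Lk_z=\gamma(z-\cdot)$, and $B=Lg$ is the bounded continuous function $B(x)=\int\gamma(y-x)\,d\nu(y)$.

Let $(a+b)/2\le t<z<b$, and let $F$ be either $[a,t]$ or $[a,t]\cup\{z\}$. A fixed smooth cutoff splits $e_F=e^-+e^+$, with supports in $(-\infty,a]$ and $[t,\infty)$ and with $\|e^\pm\|\le C\|e_F\|$. The function $\beta=Le^+$ vanishes to the left of $t$. Since $L(g-e_F)$ lies in the closed span of the functions $\gamma(x-\cdot)$, $x\in F$, we have
$$\beta(x)=B(x)-w\gamma(z-x)-q(x),\qquad q(x)=\int_{-\infty}^a\lambda(x-y)e_F(y)\,dy, \tag{6}$$
for $x>t$. Here $w$ is a constant, equal to zero if $z\notin F$. On $[t,\infty)$, the function $q$ is continuous and $|q|\le C\|e_F\|$.

As $x\uparrow t$, the term $Ae^-(x)$ stays bounded, and so
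$$Ae_F(x)=Ae^-(x)+\int_t^\infty\lambda(y-x)\beta(y)\,dy=\Big(\frac{\beta(t+)}{r\,\Gamma(-r)}+o(1)\Big)(t-x)^{-r}.$$
Thus $\mu_F(x)\to-\infty$ if $\beta(t+)$ has the sign of $\Gamma(-r)$. It remains to show that both signs of $\beta(t+)$ occur.

First take $F_0=[a,t]$ and write $h=b-t$. From $e^+=\gamma*\beta$ and the Cauchy–Schwarz inequality, $|e^+|\le Ch^{r-1/2}\|e_{F_0}\|$ on $[t,b]$. The identity $\|e_{F_0}\|^2=\int e_{F_0}\,d\nu$ then gives $\|e_{F_0}\|\le Ch^{r+1/2}$. On the other hand $B(t)\ge ch^r$. We can therefore fix $t$ so close to $b$ that
$$\beta_0:=B(t)-q(t)>0.$$

Now take $F=F_0\cup\{z\}$ with $z=t+\delta$, and let $\delta\downarrow0$. Translating the right part of $e_{F_0}$ by $\delta$ gives a function that vanishes on $F$ and tends to $e_{F_0}$. Since $e_F$ is the closest such function to $e_{F_0}$, we have $e_F\to e_{F_0}$. Hence $q$ converges uniformly on $[t,\infty)$. Substituting (6) into $0=e_F(z)=\int_t^z\gamma(z-x)\beta(x)\,dx$ yields
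$$w\gamma(\delta)=(\beta_0+o(1))\frac{\gamma(\delta)\int_0^\delta\gamma}{\int_0^\delta\gamma^2}\longrightarrow\frac{2r-1}r\,\beta_0 .$$
Therefore $\beta(t+)\to\beta_0(1-r)/r$, which is negative because $r>1$. ∎

### 5.3 An obstacle problem

Discretising $F$ directly would not control the number of positive weights. Instead, we shall leave finitely many weights free and constrain all others to be non-positive. The residual then solves an obstacle problem, and the next lemma shows that it vanishes on a whole interval. The proof is a De Giorgi iteration, in the spirit of the energy methods for compact support in higher-order equations [1].

**Lemma 7.** *Let $J=(-2R,2R)$ and $m>0$. Suppose that $v\in\mathcal H$ is non-negative on $J$ and*
$$\langle v,\psi v\rangle\le-m\int\psi v\qquad\text{for all }0\le\psi\in C_c^\infty(J). \tag{7}$$
*If $\|v\|$ is below a threshold depending only on $r,R,m$, then $v=0$ on $(-R,R)$.*

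*Proof.* Let $J_j=\{|x|<R(1+2^{-j})\}$ for $j\ge0$. Choose $\chi_j\in C_c^\infty(J_j)$ with $0\le\chi_j\le1$, with $\chi_j=1$ on $J_{j+1}$, and with $|\chi_j^{(l)}|\le C_l2^{jl}$. Set
$$v_j=\chi_jv,\qquad Y_j=\|v_j\|^2+\int\chi_j^2v .$$
The constants $C,Q\ge1$ below depend only on $r,R,m$.

For $j\ge3$, write
$$v-v_{j-2}=(1-\chi_0)v+\sum_{i=0}^{j-3}(\chi_i-\chi_{i+1})v.$$
The $i$th summand is bounded by $CY_i^{1/2}$, and its support has distance at least $R2^{-i-3}$ from $J_j$. By (5),
$$\sup_{J_j}|A(v-v_{j-2})|\le T_j:=C\|v\|+C\sum_{i=0}^{j-3}Q^iY_i^{1/2}.$$

Next, with $[\xi]=(1+\xi^2)^{1/2}$, the mean value theorem and Peetre's inequality give
$$\big|[\xi]^{2r}-[\zeta]^{2r}\big|\le C[\xi-\zeta]^{2r}[\zeta]^{r-1}[\xi]^r.$$
Also $\int[\xi]^{2r}|\hat\chi_j(\xi)|\,d\xi\le CQ^j$. Young's inequality on the Fourier side now yields
$$|\langle f,\chi_jh\rangle-\langle\chi_jf,h\rangle|\le CQ^j\|f\|_{H^{r-1}}\|h\|.$$
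Apply this with $f=v_{j-2}$ and $h=v_j$, and take $\psi=\chi_j^2$ in (7). We obtain
$$\|v_j\|^2+(m-T_j)\int\chi_j^2v\le CQ^j\|v_{j-2}\|_{H^{r-1}}\|v_j\|.$$
If $T_j\le m/2$, it follows that $Y_j\le CQ^{2j}\|v_{j-2}\|_{H^{r-1}}^2$.

Splitting frequencies at $N\ge1$ and using $\|v_{j-2}\|_{L^1}\le Y_{j-3}$ gives
$$\|v_{j-2}\|^2_{H^{r-1}}\le CN^{2r-1}Y_{j-3}^2+N^{-2}Y_{j-2}.$$
Suppose that $Y_{j-2},Y_{j-3}\le Y$ with $0<Y\le1$, and that $T_j\le m/2$. The choice $N=Y^{-1/(2r+1)}$ then shows that
$$Y_j\le CQ^{2j}Y^{1+\kappa},\qquad\kappa=\frac2{2r+1}. \tag{8}$$

Choose $q\in(0,1)$ with $Q^2q^\kappa\le1$ and $Qq^{1/2}\le\frac12$. Then choose $\eta\in(0,1)$ with $C\eta^\kappa q^{-3(1+\kappa)}\le1$ and $2C\eta^{1/2}\le m/4$. For small $\|v\|$ we have $C\|v\|\le m/4$ and $Y_i\le\eta q^i$ for $i=0,1,2$. If this bound holds for all $i<j$, then $T_j\le m/2$, and (8) with $Y=\eta q^{j-3}$ proves it for $j$. Hence $\int_{-R}^Rv\le Y_j\to0$. ∎

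### 5.4 Designs with few positive weights

We use twice the fact that the projections of a vector onto a decreasing sequence of closed convex cones converge to its projection onto their intersection.

*Proof of Theorem 3, part 3.* By Lemma 6, after a translation, there are a closed set $F$, an interval $J=(-2R,2R)\subset F$ and $m>0$ such that $\mu_F\le-m$ on $J$. For finite $P\subset F$, let $e^P$ be the projection of $g$ onto the cone
$$\{f\in\mathcal H: f=0\text{ on }P,\ f\ge0\text{ on }J\},$$
and put $v=e^P-e_F$. As $P$ increases to a dense subset of $F$, we have $\|v\|\to0$.

On $J$ we have $v=e^P\ge0$. If $0\le\psi\in C_c^\infty(J)$, then $e^P\pm\varepsilon\psi v$ belongs to the cone for small $\varepsilon$. Thus $\langle g-e^P,\psi v\rangle=0$, and
$$\langle v,\psi v\rangle=\langle g-e_F,\psi v\rangle=\int\psi v\,\mu_F\le-m\int\psi v.$$
By Lemma 7 and (5), we can fix $P$ so that $v=0$ on $(-R,R)$ and
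$$A(g-e^P)=\mu_F-Av\le-m/2\quad\text{on }(-R/2,R/2). \tag{9}$$

Now let finite sets $Z_l\subset J\setminus P$ increase to a dense subset of $J$. Let $e_l$ be the projection of $g$ onto the cone of functions that vanish on $P$ and are non-negative on $Z_l$. Then $e_l\to e^P$. The optimality conditions are
$$g-e_l=\sum_{x\in P\cup Z_l}w_xk_x,\qquad w_x\le0\ \text{ and }\ w_xe_l(x)=0\quad\text{for }x\in Z_l.$$
Put $X_l=P\cup\{x\in Z_l:w_x<0\}$. Since $e_l$ vanishes on $X_l$, the numbers $w_x$ are the Bayesian quadrature weights of this design. At most $n_0=|P|$ of them are non-negative.

It remains to show that $|X_l|\to\infty$. Otherwise a subsequence of the designs converges to a finite set. Choose a non-zero function $0\le\psi\in C_c^\infty(-R/2,R/2)$ whose support avoids that set. Along the subsequence, $\langle g-e_l,\psi\rangle=\sum_xw_x\psi(x)$ is eventually zero. By (9) its limit is negative, a contradiction. ∎

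**Remark 2.** The designs in Theorems 1–3 are chosen adversarially. These results do not determine the typical proportion of positive weights for random points, which is what the experiment in [12, Section 3.9] measures. The proofs also give no general estimate of $p$ or $n_0$. It would be interesting to know how the least admissible $n_0$ behaves as $\rho$ approaches a half-integer.
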